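# From Relaxed Consensus to Byzantine Robustness: Acceleration and Optimal Error under Any Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust gradient methods query all clients at a common point and aggregate the answers. Unless heterogeneity is bounded away from the optimum, their guarantees require a Byzantine fraction $f/n=O(1/\kappa)$, where $\kappa$ is the condition number. Accelerated guarantees require $f/n=O(\kappa^{-3/2})$.

We remove these restrictions when each honest loss is strongly convex, as in $\ell_2$-regularized learning. For any fixed $f/n<1/2$, a deterministic algorithm converges in $O(\sqrt\kappa\log(1/\varepsilon))$ gradient rounds, with no heterogeneity assumption. Its error is optimal, up to a constant, for every configuration of the honest gradients at the optimum. A polynomial-time version attains the dimension-free minimax error, and a randomized version accelerates under similarity. The method gives each client its own iterate, relaxes consensus, and charges disagreement to a budget.

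We derive three consequences. Strongly convex learning from corrupted, heavy-tailed data is possible at the optimal rate of mean estimation. With local proximal steps, $\Theta(\sqrt{n/f})$ rounds reach the usual Byzantine error, whatever $\kappa$ is. If only the global loss is strongly convex, acceleration under similarity holds up to a constant multiple of the breakdown point.

## 1 Introduction

A Byzantine-robust method should tolerate many faulty clients, reach a small error, and use few communication rounds. Existing guarantees trade these goals against each other, and the trade-off worsens with the condition number.

Gaucher, Dieuleveut and Hendrikx [GDH26] organize these guarantees by viewing robust aggregation as an inexact gradient oracle. Honest gradients spread out away from the optimum, so the oracle has a relative error. In the worst case, gradient descent then tolerates $f/n\lesssim1/\kappa$. Their accelerated method tolerates $f/n\lesssim\kappa^{-3/2}$, or $\kappa^{-2}$ when it also exploits similarity between clients. They ask whether acceleration is inherently less robust. For relative errors the obstruction is real: Vasin and Gasnikov [VG26] show that linear-span methods already slow down at errors of order $1/\log\kappa$.

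We show that the distributed problem does not inherit these limits. With strongly convex local losses, the three goals can be met at once.

### Contributions and outline

**A different reduction.** Section 2 replaces aggregation by *budgeted consensus*. The server never estimates the honest gradient at a non-optimal point. Only the gradients at the optimum enter the error.

**Acceleration for any honest majority.** Theorem 3.1 is the main result. It combines breakdown point $1/2$, the accelerated rate, and the optimal error for each gradient configuration. Corollary 3.2 gives a polynomial-time version, and Corollary 3.3 applies it to robust statistics.

**Rounds without a condition number.** Section 4 determines the minimax error after $K$ proximal rounds, up to constants.

**Global strong convexity.** Section 5 keeps the assumptions of [GDH26]. With similarity constant $\Delta$ and strong convexity $\mu$, it raises the tolerance of acceleration from $\kappa^{-2}$ to the optimal order $\mu/\Delta$.

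**Notations.** Vectors carry the Euclidean norm. A bold letter $\mathbf y=(y_i)_{i\in[n]}$ is a tuple of vectors of $\mathbb R^d$, also viewed as an $n\times d$ matrix, and $\langle\mathbf y,\mathbf r\rangle=\sum_i\langle y_i,r_i\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## 2 Setting and Reduction

### 2.1 The Problem and Its Hardness

A server communicates with $n$ clients. An unknown set $\mathcal B$ of $f$ clients is Byzantine, where $1\le f<n/2$. We put $\gamma=1-2f/n$. Each client in $\mathcal H=[n]\setminus\mathcal B$ has a convex differentiable loss $\mathcal L_i$ on $\mathbb R^d$. The target is the minimizer $x^*$ of their average $\mathcal L_{\mathcal H}$.

In a *gradient round*, the server sends one point to each client and receives a vector $\tilde\nabla\mathcal L_i$. Honest clients return their gradient at that point. Byzantine clients answer arbitrarily, and know everything except the server's future random draws.

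**Assumption 2.1 (Similarity).** The server knows a convex differentiable proxy $\hat{\mathcal L}$ and $\Delta>0$ such that $\mathcal L_i-\hat{\mathcal L}$ is $\Delta$-smooth for all $i\in\mathcal H$.

For $L$-smooth local losses, take $\hat{\mathcal L}=0$ and $\Delta=L$, and write $\kappa=L/\mu$. Under pairwise Hessian similarity, take the loss of a trusted client, as in [GDH26].

**Assumption 2.2 (Local strong convexity).** Each honest loss is $\mu$-strongly convex.

Let $g_i^*=\nabla\mathcal L_i(x^*)$ on $\mathcal H$ and $g_i^*=0$ on $\mathcal B$. Define
$$\Sigma_*=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i^*g_i^{*\top},\qquad G^2=\operatorname{tr}\Sigma_*,\qquad \sigma^2=\|\Sigma_*\|_{op}.$$

**Definition 2.3 (Admissible norm).** A norm $N$ on tuples is *admissible* if setting a row to zero never increases it, and
$$N(\mathbf y)\ \ge\ N_{\rm res}(\mathbf y):=\max_{|U|\le f}\Big\|\sum_{i\in U}y_i\Big\|.$$
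We write $N^*$ for the dual norm and set $\delta_N=N(\mathbf g^*)/n$.

The smallest admissible norm is $N_{\rm res}$, which measures resilience in the sense of [SCV18]. Another is $N_{op}(\mathbf y)=\sqrt f\,\|\mathbf y\|_{op}$. They satisfy
$$\delta_{\rm res}\le\delta_{op}\le\sqrt{f/n}\;\sigma\le\sqrt{f/n}\;G. \tag{1}$$
The last quantity, divided by $\mu$, is the usual Byzantine error in distance. The first can be much smaller. If the honest gradients have $k$-th empirical absolute moment at most $s^k$ in every direction, Hölder's inequality gives $\delta_{\rm res}\le(f/n)^{1-1/k}s$.

**Proposition 2.4 (Lower bound for every configuration).** Let $(g_i)_{i\in\mathcal H}$ be any vectors with sum zero, and let $\delta$ be the corresponding value of $\delta_{\rm res}$. There are two indistinguishable instances, with all Hessians equal to $\mu I$, such that:

- the first has $g_i^*=g_i$;
- the second has $\delta_{\rm res}\le2\delta$;
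- their minimizers are at least $\delta/\mu$ apart.

Any output thus errs by at least $\delta/(2\mu)$ on one of them. This is the sense in which $\delta_{\rm res}/\mu$ is optimal. The proof is in Appendix A.

### 2.2 Reduction to a Relaxed Consensus Problem

Fix an admissible norm $N$, a ball $\mathbb B$ of radius $R$, and $\Lambda>0$. The server keeps a set $S$ of active clients and builds a strongly convex differentiable model $\phi_i$ for each. It then solves
$$\min_{z\in\mathbb B,\ (u_i)_{i\in S}}\ \sum_{i\in S}\phi_i(u_i)+\Lambda N^*(\mathbf r),\qquad r_i=\begin{cases}z-u_i&i\in S,\\0&i\notin S.\end{cases} \tag{2}$$
For $i\in S$, define the *force* $y_i=\nabla\phi_i(u_i)$ and the *score* $s_i=\langle y_i,r_i\rangle$. We accept as a *solution* any pair in which $\mathbf u$ is optimal given $z$ and
$$\Big\langle\sum_{i\in S}y_i,\ z-x\Big\rangle\le\Lambda R\qquad\text{for all }x\in\mathbb B. \tag{3}$$
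An exact minimizer satisfies (3) with right-hand side zero.

**Lemma 2.5.** All scores are nonnegative. Moreover, let $x^\circ\in\mathbb B$, and let $\mathbf g$ vanish on $\mathcal B$ and satisfy
$$N(\mathbf g)+\Big\|\sum_ig_i\Big\|\le\theta\Lambda. \tag{4}$$
Then
$$\sum_{i\in\mathcal H\cap S}\langle y_i-g_i,u_i-x^\circ\rangle\le-(1-\theta)\sum_{i\in\mathcal H\cap S}s_i+\theta\sum_{i\in\mathcal B\cap S}s_i+\Lambda R\Big(3+2\theta+2\theta\frac{|\mathcal H\setminus S|}f\Big). \tag{5}$$

The proof is in Appendix A. The left side of (5) is the term by which consensus enters a Lyapunov analysis. Honest scores decrease the Lyapunov function, so their total must stay small. Byzantine scores increase it, but only with the small coefficient $\theta$. A cap on each client's cumulative score therefore limits the adversary while removing few honest clients.

> **Algorithm 1 (Budgeted Consensus).** The inputs are models $(\phi_i)_{i\in S}$ and a weight $a>0$. The set $S$ and the budgets $b_i>0$ persist between calls.
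>
> 1. Set $\rho=1$.
> 2. While $\rho>0$, perform a *pass*:
>    - Solve (2) on $S$ and compute the scores.
>    - Set $\pi=\min\{\rho,\ \min_{i\in S}b_i/(as_i)\}$, with $b_i/0=\infty$, and record $(\pi,\mathbf u)$.
>    - Subtract $\pi$ from $\rho$, and $\pi as_i$ from each active budget $b_i$.
>    - Remove from $S$ every client with $b_i=0$.
> 3. For the remaining clients, return the $\pi$-weighted average of the recorded $\mathbf u$ if $\hat{\mathcal L}$ is quadratic (including zero). Otherwise return one recorded $\mathbf u$, drawn with probabilities $\pi$.

Every pass except possibly the last removes a client, so the loop terminates.

### 2.3 Comparison with Earlier Approaches

| Method | Strong convexity | Tolerated $f/n$ | Rounds per halving | Error in distance |
|---|---|---|---|---|
| Robust gradient descent [AGG+23] | global | $1/\kappa$ | $\kappa$ | $\sqrt{f/n}\,G/\mu$ |
| Accelerated [GDH26] | global | $\kappa^{-3/2}$ | $\sqrt\kappa$ | $\sqrt{f/n}\,G/\mu$ |
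| Similarity (PIGS) [GDH26] | global | $\mu^2/\Delta^2$ | $\Delta/\mu$ | $\sqrt{f/n}\,\sigma/\mu$ |
| Accelerated similarity [GDH26] | global | $\kappa^{-2}$ | $\sqrt{\Delta/\mu}$ | $\sqrt{f/n}\,\sigma/\mu$ |
| Median of local minimizers | local | below $1/2$ | one local solve in total | $G/\mu$ |
| **Theorem 5.1** | global | $\mu/\Delta$ | $\sqrt{\Delta/\mu}$ | $\delta_{\rm res}/\mu$ |
| **Theorem 3.1** | local | below $1/2$ | $\sqrt{\Delta/\mu}$ | $\delta_{\rm res}/\mu$ |

*Table 1. Guarantees with heterogeneity measured only at the optimum, for $\Delta\ge\mu$. Constants and the repetition factor of Theorem 3.1 are omitted.*

**Why inexact oracles stop at $1/\kappa$.** An $(f,\nu)$-robust aggregator has squared error at most $\nu$ times the honest variance, and necessarily $\nu\ge f/(n-2f)$ [AFG+23]. Split the honest clients into $d$ equal groups, and give group $j$ the loss $\frac\mu2\|x-x^*\|^2+\frac{\mu d}2(x_j-x_j^*)^2$, so that $\kappa=d+1$. The mean gradient is $2\mu(x-x^*)$ and the variance is $\mu^2(d-1)\|x-x^*\|^2$. Once $\nu(\kappa-2)\ge4$, the answer $0$ meets the error bound at every point. Yet Assumption 2.2 holds and $G=0$.

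**Origin of the ingredients.** Separate iterates with a norm penalty appear in RSA [LXC+19]. The closest construction is that of Charikar, Steinhardt and Valiant [CSV17], who combine separate iterates, trace regularization and outlier removal. They need a spectral bound on the gradients over the whole domain. Removal by scores comes from filtering [DKK+17], and removal by cumulative statistics from [AAL18]. Our contribution is inequality (5), which involves the gradients at one point only, and its use with budgets inside an accelerated method.

Liu, Gupta and Vaidya [LGV21] tolerate any Byzantine minority, with an error that also adapts to curvature. Their server receives entire loss functions and enumerates subsets of clients.

## 3 An Accelerated Method for Any Honest Majority

### 3.1 General Algorithm

The server runs one accelerated extra-gradient sequence per client, in the style of [Cut19, DN20], and couples the sequences by Algorithm 1. Set
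$$\theta=\frac\gamma{24},\quad A=\frac{144}{\theta\mu},\quad T=\lceil2\sqrt{A\Delta}\rceil,\quad a_t=\frac{2At}{T(T+1)},\quad A_t=\sum_{l=1}^ta_l.$$
Then $A_0=0$, $A_T=A$ and $\Delta a_t^2\le A_t$.

> **Algorithm 2 (Epoch with center $c$ and radius $R$).** Let $\mathbb B$ be the ball of radius $R$ around $c$. Set $\Lambda=nR/A$, $S=[n]$, $b_i=\bar b:=nR^2/(\theta f)$ and $x_i=v_i=c$. For $t=1,\dots,T$:
>
> 1. For $i\in S$, define $X_i(u)=(A_{t-1}x_i+a_tu)/A_t$ and query client $i$ at $w_i=X_i(v_i)$.
> 2. Build the model
> $$\phi_i(u)=\frac{A_t}{a_t}\hat{\mathcal L}(X_i(u))+\big\langle\tilde\nabla\mathcal L_i(w_i)-\nabla\hat{\mathcal L}(w_i),u\big\rangle+\frac{\|u-v_i\|^2}{2a_t}.$$
> 3. Obtain $(u_i)$ from Algorithm 1 with weight $a_t$.
> 4. For $i\in S$, set $x_i\leftarrow X_i(u_i)$, query client $i$ there, and set $v_i\leftarrow v_i-a_t\big(\tilde\nabla\mathcal L_i(x_i)-\nabla\phi_i(u_i)\big)$.
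>
> Return all $n$ points $x_i$.

The *majority center* of a list is a point of the list that minimizes the radius needed to cover more than half of the list (see [HS16]).

> **Algorithm 3 (Restarts).** The inputs are $c_0,R_0,J,M$. For $j=0,\dots,J-1$, run $M$ fresh epochs with center $c_j$ and radius $R_j=2^{-j}R_0$. Let $c_{j+1}$ be the majority center of the $Mn$ returned points, projected onto the ball of radius $R_j$ around $c_j$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, let $N$ be admissible, and let $\|c_0-x^*\|\le R_0$. Algorithm 3 uses $O\big(MJ(1+\sqrt{\Delta/(\gamma\mu)})\big)$ gradient rounds and returns
$$\|c_J-x^*\|\le\max\Big\{2^{-J}R_0,\ \frac{C_0\,\delta_N}{\gamma^2\mu}\Big\},\qquad C_0=2.5\cdot10^5 .$$
If $\hat{\mathcal L}$ is quadratic, this holds deterministically with $M=1$. In general it holds with probability at least $1-\beta$ for $M=\lceil8\gamma^{-2}\ln(J/\beta)\rceil$.

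The statement also holds for any point $x^\circ$ in place of $x^*$. In that case $\delta_N$ is replaced by $\big(N(\mathbf g)+\|\sum_ig_i\|\big)/n$, where $g_i=\nabla\mathcal L_i(x^\circ)$ on $\mathcal H$ and $g_i=0$ on $\mathcal B$.

The proof is in Appendix B. The algorithm does not need to know $\delta_N$. For fixed $\gamma$ and $N=N_{\rm res}$, the error matches Proposition 2.4. Apart from the factor $M$, the round count is that of optimal fault-free methods [AS15, KBB+22].

### 3.2 Polynomial Time Without Similarity

Solving (2) for $N_{\rm res}$ may take exponential time. For $N_{op}$ it only requires singular value decompositions (SVDs).

**Corollary 3.2.** Let each honest loss be $\mu$-strongly convex and $L$-smooth, and let $\gamma$ be bounded below. A deterministic algorithm reaches
$$\|\hat x-x^*\|\le\varepsilon+O\big(\sqrt{f/n}\;\sigma/\mu\big)$$
in $O(\sqrt\kappa\,J)$ gradient rounds, where $J=\lceil\log_2(R_0/\varepsilon)\rceil$. The server's work is dominated by $O((n+\sqrt\kappa)\kappa J)$ SVDs of $n\times d$ matrices.

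### 3.3 Focus on the Statistical Setting

**Corollary 3.3.** Let $\ell(\cdot;\xi)$ be almost surely $\mu$-strongly convex and $L$-smooth. Suppose that $\nabla\ell(x^\circ;\xi)$ has mean zero and covariance $\Sigma$, and that $\|c_0-x^\circ\|\le R_0$. An adversary inspects $m$ independent samples and replaces at most $\eta m$ of them. Let $\beta\le1/2$ and $8\lceil\eta m+9\ln(1/\beta)\rceil\le m$.

Applied to batches of samples, the algorithm of Corollary 3.2 makes $O(\sqrt\kappa\,J)$ passes over the data. With probability at least $1-\beta$,
$$\|\hat x-x^\circ\|\le\varepsilon+\frac C\mu\left(\sqrt{\frac{\operatorname{tr}\Sigma}m}+\sqrt{\|\Sigma\|_{op}\Big(\eta+\frac{\ln(1/\beta)}m\Big)}\right),$$
where $C$ is universal.

This rate is optimal already for mean estimation [LM21, DKP20]. Methods based on robust gradient estimates control the gradient noise away from the optimum [DKK+19, PSBR20], and the accelerated method of [JLST21] needs $\eta\kappa^2$ to be small. Here $\kappa$ affects only the running time, at the price of assuming that each sample loss is strongly convex. Both corollaries are proved in Appendix C.

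## 4 Communication Without a Condition Number

In a *proximal round*, each client receives its own pair $(w,\lambda)$ with $\lambda\ge0$. An honest client returns the minimizer of $\mathcal L_i+\frac\lambda2\|\cdot-w\|^2$. This section assumes neither smoothness nor similarity.

**Theorem 4.1.** Let Assumption 2.2 hold, let $N$ be admissible, and let a bound $\bar G\ge G$, $\bar G>0$, be known. For every $K\ge1$, a deterministic algorithm using at most $K$ proximal rounds achieves
$$\|\hat x-x^*\|\le\frac{C_\gamma}\mu\Big(\delta_N+\frac{\bar G}K\Big),$$
where $C_\gamma$ depends only on a lower bound on $\gamma$.

**Theorem 4.2.** Let $f\le n/3$, let $1\le q\le|\mathcal H|/2$ be an integer, and let $d>(n+2q)K$. Consider the instances satisfying Assumption 2.2 with $\sigma\le s$ and $G\le s\sqrt q$. The minimax error of deterministic algorithms using $K$ proximal rounds is
$$\Theta\left(\frac s\mu\Big(\sqrt{\frac fn}+\frac{\sqrt q}K\Big)\right).$$

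The operator norm of $\Sigma_*$ thus sets the cost of the adversary, while its trace sets the cost of limited communication. Taking $q=1$, the number of rounds needed to reach the error $O(\sqrt{f/n}\,G/\mu)$ is $\Theta(\sqrt{n/f})$. The proofs are in Appendix D.

## 5 Acceleration under Global Strong Convexity

Now drop Assumption 2.2, and suppose only that $\mathcal L_{\mathcal H}$ is $\mu$-strongly convex. No finite error is then possible once $f/(n-f)\ge\mu/\Delta$. Indeed, give $n-2f$ clients the zero loss, and two groups of $f$ clients the losses $\frac\Delta2(x\pm a)^2$. Either group may be the honest one, $G=0$ in both cases, and $a$ is arbitrary.

Acceleration is possible up to a constant multiple of this limit. We use the extra-gradient scheme of [KBB+22, GDH26] with different parameters. With $\tau=\sqrt{\mu/(\mu+2\Delta)}$ and $z_0=x_0$, it reads
$$\begin{aligned}
w_k&=(x_k+\tau z_k)/(1+\tau),\\
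x_{k+1}&=\arg\min_u\ \hat{\mathcal L}(u)+\langle\tilde\nabla\mathcal L_{\mathcal H}(w_k)-\nabla\hat{\mathcal L}(w_k),u\rangle+\Delta\|u-w_k\|^2,\\
z_{k+1}&=(1-\tau)z_k+\tau x_{k+1}-\tfrac\tau\mu\tilde\nabla\mathcal L_{\mathcal H}(x_{k+1}).
\end{aligned} \tag{6}$$
The server computes the aggregate $\tilde\nabla\mathcal L_{\mathcal H}$ by running Algorithm 3 internally on the received gradients.

**Theorem 5.1.** There are universal $c,C>0$ with the following property. Let Assumption 2.1 hold, let $\mathcal L_{\mathcal H}$ be $\mu$-strongly convex, and let $f/n\le c\min\{1,\mu/\Delta\}$. For every admissible $N$, after $2K$ gradient rounds,
$$\mathcal L_{\mathcal H}(x_K)-\mathcal L_{\mathcal H}(x^*)\le4e^{-\tau K/2}\big(\mathcal L_{\mathcal H}(x_0)-\mathcal L_{\mathcal H}(x^*)\big)+C\,\delta_N^2/\mu .$$

The aggregator and the proof are given in Appendix E.

## 6 Conclusion

With strongly convex local losses, a Byzantine minority costs no more accuracy than robustly averaging the gradients at the optimum, and it does not prevent acceleration. A breakdown point that shrinks with the condition number is unavoidable when a few clients may carry all the curvature. Even then, acceleration survives up to a constant multiple of that point.

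## A Proofs for the Reduction

### A.1 Proof of Proposition 2.4

Put $g_i=0$ on $\mathcal B$, and let every client answer according to $\frac\mu2\|x\|^2+\langle g_i,x\rangle$. With honest set $\mathcal H$, the minimizer is $0$ and $g_i^*=g_i$.

Choose $U\subset\mathcal H$ with $|U|\le f$ such that $b=\sum_{i\in U}g_i$ has norm $n\delta$. Form a second honest set by exchanging $U$ for $|U|$ clients of $\mathcal B$. All answers are unchanged. The new minimizer is $b/(\mu(n-f))$, which has norm at least $\delta/\mu$. The honest gradients there are $g_i+b/(n-f)$, so the new value of $\delta_{\rm res}$ is at most $\delta+f\delta/(n-f)\le2\delta$. ∎

### A.2 Proof of Lemma 2.5

By optimality of $\mathbf u$, the forces $(y_i)_{i\in S}$ are the active rows of a subgradient of $\Lambda N^*$ at $\mathbf r$. Set $y_i=0$ outside $S$. Since zeroing rows does not increase $N$,
$$N(\mathbf y)\le\Lambda,\qquad\sum_{i\in S}s_i=\langle\mathbf y,\mathbf r\rangle=\Lambda N^*(\mathbf r).$$
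Zeroing row $i$ as well gives $\sum_{j\ne i}s_j\le\Lambda N^*(\mathbf r)$. Hence $s_i\ge0$.

As $u_i=z-r_i$, the left side of (5) equals
$$-\sum_{i\in\mathcal H\cap S}s_i+\langle\mathbf g,\mathbf r\rangle+\Big\langle\sum_{i\in\mathcal H\cap S}y_i,\ z-x^\circ\Big\rangle-\Big\langle\sum_{i\in\mathcal H\cap S}g_i,\ z-x^\circ\Big\rangle .$$
We bound the last three terms, using $\|z-x^\circ\|\le2R$.

- By (4), $\langle\mathbf g,\mathbf r\rangle\le\theta\Lambda N^*(\mathbf r)=\theta\sum_{i\in S}s_i$.
- We have $\|\sum_{i\in\mathcal B}y_i\|\le N(\mathbf y)\le\Lambda$. With (3), the third term is at most $\Lambda R+2\Lambda R$.
- Let $k=|\mathcal H\setminus S|$, and split $\mathcal H\setminus S$ into $\lceil k/f\rceil$ sets of size at most $f$. Then
$$\Big\|\sum_{i\in\mathcal H\cap S}g_i\Big\|\le\Big\|\sum_ig_i\Big\|+\lceil k/f\rceil N(\mathbf g)\le(1+k/f)\,\theta\Lambda .$$

Adding these bounds gives (5). ∎

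## B Convergence of Algorithms 2 and 3

### B.1 Analysis of One Epoch

The next statement includes some slack that is used in Appendix D.

**Proposition B.1.** Let Assumption 2.1 hold. Let $x^\circ\in\mathbb B$, and let $\mathbf g$ vanish on $\mathcal B$ and satisfy (4). Suppose there are functions $D_i=\mathcal L_i-\langle g_i,\cdot\rangle+\text{const}$, for $i\in\mathcal H$, with
$$D_i(x)\ge\frac\mu4\|x-x^\circ\|^2\ \text{ for all }x,\qquad\sum_{i\in\mathcal H}D_i(x^\circ)\le\frac{nR^2}{2A}. \tag{7}$$
Then the fraction of output points of Algorithm 2 within $R/6$ of $x^\circ$ has expectation at least $\frac12+\frac\gamma4$. If $\hat{\mathcal L}$ is quadratic, the bound holds without expectation.

*Proof.* For an honest client that is active after iteration $t$, define the energy
$$E_i^t=A_tD_i(x_i)+\tfrac12\|v_i-x^\circ\|^2\ge0.$$
Put $E_i^t=0$ once the client is removed. Initially $E_i^0\le R^2/2$.

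**Step 1: one honest client.** Fix iteration $t$ and an active honest client, and drop the index $i$. For an arbitrary $u$, let
$$x^+=X(u),\qquad y=\nabla\phi(u),\qquad v^+=v-a_t(\nabla\mathcal L(x^+)-y).$$
Convexity of $D$ and the identity $A_tx^+=A_{t-1}x+a_tu$ give
$$\begin{aligned}A_tD(x^+)-A_{t-1}D(x)-a_tD(x^\circ)&\le a_t\langle\nabla\mathcal L(x^+)-g,u-x^\circ\rangle\\&=\langle v-v^+,u-x^\circ\rangle+a_t\langle y-g,u-x^\circ\rangle .\end{aligned}$$
Expanding squares,
$$2\langle v-v^+,u-x^\circ\rangle=\|v-x^\circ\|^2-\|v^+-x^\circ\|^2+\|u-v^+\|^2-\|u-v\|^2 .$$
Let $p=\mathcal L-\hat{\mathcal L}$. Since $y=\nabla\hat{\mathcal L}(x^+)+\nabla p(w)+(u-v)/a_t$, we have $u-v^+=a_t(\nabla p(x^+)-\nabla p(w))$. Also $x^+-w=\frac{a_t}{A_t}(u-v)$. Therefore
$$\|u-v^+\|\le\frac{\Delta a_t^2}{A_t}\|u-v\|\le\|u-v\| .$$
It follows that, for every $u$,
$$0\le A_tD(x^+)+\tfrac12\|v^+-x^\circ\|^2\le\psi(u):=E^{t-1}+a_tD(x^\circ)+a_t\langle\nabla\phi(u)-g,u-x^\circ\rangle . \tag{8}$$

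**Step 2: one call of Algorithm 1.** Index the passes by $l$, with weights $\pi_l$, active sets $S_l$, points $u_i^l$ and forces $y_i^l$. These are all fixed before the random draw. Let $\mathbb E_t$ denote expectation over that draw. We claim that every honest client satisfies
$$\mathbb E_tE_i^t\le E_i^{t-1}+a_tD_i(x^\circ)+a_t\sum_{l:\,i\in S_l}\pi_l\langle y_i^l-g_i,u_i^l-x^\circ\rangle . \tag{9}$$
Since $\sum_l\pi_l=1$ and $E_i^{t-1}+a_tD_i(x^\circ)\ge0$, it suffices to show $\mathbb E_tE_i^t\le\sum_{l:\,i\in S_l}\pi_l\psi_i(u_i^l)$.

For a removed client, the left side is zero and each term on the right is nonnegative by (8). A surviving client belongs to every $S_l$, and (8) applies to the sampled point.

If $\hat{\mathcal L}$ is quadratic, then $\nabla\phi_i$ is affine with a positive definite linear part, so $\psi_i$ is convex. Applying (8) at the averaged point, followed by Jensen's inequality, gives (9) without expectation.

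**Step 3: summation.** Let $P$ be the total budget spent by honest clients during the epoch. Sum (9) over $\mathcal H$, and apply (5) to each pass with weight $a_t\pi_l$. These weights total $A$, and $A\Lambda R=nR^2$.

Byzantine clients spend at most $f\bar b=nR^2/\theta$. At every pass, $|\mathcal H\setminus S_l|\le P/\bar b$. So in every execution, the weighted right sides of (5) sum to at most
$$-(1-\theta)P+nR^2+(3+2\theta)nR^2+2\theta^2P\ \le\ 5nR^2-P/2 .$$
The initial energies contribute at most $nR^2/2$. By (7), so do the terms $a_tD_i(x^\circ)$. Hence
$$\mathbb E\Big[\sum_{i\in\mathcal H}E_i^T+\frac P2\Big]\le6nR^2 .$$

**Step 4: counting.** A removed honest client contributes $\bar b/2\ge R^2/\theta$ to the bracket. An active honest client farther than $R/6$ from $x^\circ$ contributes at least $A\mu R^2/144=R^2/\theta$. The expected number of such clients is thus at most $6\theta n=\gamma n/4$. There are $(\frac12+\frac\gamma2)n$ honest clients, and the claim follows. ∎

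### B.2 Proof of Theorem 3.1

We treat a general $x^\circ$, and put $\delta=(N(\mathbf g)+\|\sum_ig_i\|)/n$. For $x^\circ=x^*$, this equals $\delta_N$. The functions
$$D_i(x)=\mathcal L_i(x)-\mathcal L_i(x^\circ)-\langle g_i,x-x^\circ\rangle$$
satisfy (7). Condition (4) is equivalent to $R\ge R^\dagger:=A\delta/\theta$.

Suppose $\|c_j-x^\circ\|\le R_j$ and $R_j\ge R^\dagger$. We claim that more than half of the $Mn$ points lie within $R_j/6$ of $x^\circ$. In the quadratic case this is Proposition B.1. Otherwise, the proposition applies to each epoch conditionally on the past. By the Azuma–Hoeffding inequality, the claim then fails with probability at most $e^{-M\gamma^2/8}\le\beta/J$.

When the claim holds, the majority center covers a majority within radius $R_j/3$. Two majorities intersect, so this center is within $R_j/2$ of $x^\circ$. Projection onto a ball containing $x^\circ$ does not increase the distance. Thus $\|c_{j+1}-x^\circ\|\le R_{j+1}$.

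If $R_j\ge R^\dagger$ for all $j<J$, induction and a union bound give the error $2^{-J}R_0$. Otherwise let $j$ be the first index with $R_j<R^\dagger$. Then $\|c_j-x^\circ\|\le R_j$, and the projections limit all later moves to a total of $2R_j$. The final error is at most
$$3R^\dagger=\frac{432\,\delta}{\theta^2\mu}\le\frac{C_0\,\delta}{\gamma^2\mu}.$$
The number of rounds is $2TMJ$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 3.2

Use Theorem 3.1 with $\hat{\mathcal L}=0$ and $N=N_{op}$. The error bound follows from (1). It remains to count the server's work.

Each model has the form $\|u-m_i\|^2/(2a_t)+\text{const}$. For fixed $z$, the optimal forces in (2) are the Euclidean projection of $((z-m_i)/a_t)_{i\in S}$ onto $\{N_{op}\le\Lambda\}$. One SVD computes them, and $u_i=m_i+a_ty_i$. The partial minimum is convex in $z$, and its gradient $\sum_iy_i$ is $(n/a_t)$-Lipschitz.

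Condition (3) says that the Frank–Wolfe gap is at most $\Lambda R$. For an $H$-smooth convex function on a ball of radius $R$, one of the first $k$ Frank–Wolfe iterates has gap $O(HR^2/k)$ [Jag13]. So each pass needs $O(A/a_t)=O(T^2)$ SVDs. An epoch has at most $T+n$ passes, and $T=O(\sqrt\kappa)$. ∎

### C.2 Proof of Corollary 3.3

Statements like the next lemma are known [DKP20]. We include a proof by the barrier method of [BSS12, SV13].

**Lemma C.1.** Let $g_1,\dots,g_n$ be independent with mean zero and covariance $\Gamma$. With probability at least $1-e^{-n/72}$, some set $I$ of at least $7n/8$ indices satisfies
$$\Big\|\sum_{i\in I}g_ig_i^\top\Big\|_{op}\le100\,(\operatorname{tr}\Gamma+n\|\Gamma\|_{op}).$$

*Proof.* Assume $\Gamma\ne0$. Put $h=100\|\Gamma\|_{op}$ and $t_j=100\operatorname{tr}\Gamma+jh$. We examine the vectors in order, and let $Q_j$ be the sum of $g_ig_i^\top$ over the accepted $i\le j$. We maintain
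$$Q_j\prec t_jI,\qquad\Phi_j:=\operatorname{tr}\big[\Gamma(t_jI-Q_j)^{-1}\big]\le1/100 .$$
Let $B=(t_{j+1}I-Q_j)^{-1}$. Then $\operatorname{tr}(\Gamma B)\le\Phi_j-h\operatorname{tr}(\Gamma B^2)$. Accept $g=g_{j+1}$ if
$$g^\top Bg\le\tfrac12\qquad\text{and}\qquad g^\top B\Gamma Bg\le\tfrac h2\operatorname{tr}(\Gamma B^2).$$
Rejection preserves the invariant. After acceptance, $Q_{j+1}\prec t_{j+1}I$ because $g^\top Bg<1$, and the Sherman–Morrison formula gives
$$\Phi_{j+1}=\operatorname{tr}(\Gamma B)+\frac{g^\top B\Gamma Bg}{1-g^\top Bg}\le\Phi_j .$$

The two tested quantities have conditional means at most $1/100$ and $\|\Gamma\|_{op}\operatorname{tr}(\Gamma B^2)$. By Markov's inequality, the conditional probability of rejection is at most $0.04$. By Azuma–Hoeffding, more than $n/8$ rejections occur with probability at most $e^{-2n(0.085)^2}\le e^{-n/72}$. ∎

To prove the corollary, take $n=8\lceil\eta m+9\ln(1/\beta)\rceil$ and $f=n/4$. Form $n$ disjoint batches of size $\lfloor m/n\rfloor$, and treat each batch average as a client. Before corruption, the batch gradients $g_i$ at $x^\circ$ are independent and centered, with covariance $\Gamma\preceq2n\Sigma/m$.

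With probability at least $1-\beta$, the set $I$ of Lemma C.1 exists. At most $n/8$ batches are corrupted, so we can take for $\mathcal H$ a set of $3n/4$ uncorrupted batches in $I$. This data-dependent choice is allowed because the guarantee of Theorem 3.1 is deterministic here. With $\mathbf g$ restricted to $\mathcal H$,
$$\frac{N_{op}(\mathbf g)+\|\sum_ig_i\|}n\le\frac{3\|\mathbf g\|_{op}}{2\sqrt n}=O\left(\sqrt{\frac{\operatorname{tr}\Sigma+n\|\Sigma\|_{op}}m}\right).$$
The last statement of Theorem 3.1 concludes the proof. ∎

## D Proofs for Proximal Rounds

### D.1 Proof of Theorem 4.1

First request the local minimizers. That of honest client $i$ is within $\|g_i^*\|/\mu$ of $x^*$. Fewer than $\gamma n/2$ honest clients have $\|g_i^*\|>\bar G\sqrt{2/\gamma}$. So more than $n/2$ answers are within $\bar G\sqrt{2/\gamma}/\mu$ of $x^*$, and their majority center $c_0$ is within $R_0=5\bar G/(\mu\sqrt\gamma)$.

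Run Algorithm 3 with $\hat{\mathcal L}=0$ and $M=1$. In stage $j$, replace each loss by its Moreau envelope
$$\mathcal L_i^\lambda(x)=\min_u\ \mathcal L_i(u)+\tfrac\lambda2\|u-x\|^2,\qquad\lambda=2\mu+2A\bar G^2/R_j^2,$$
and take $\Delta=\lambda$. The envelope is convex and $\lambda$-smooth, and one proximal query gives its gradient. Define
$$D_i(x)=\mathcal L_i^\lambda(x)-\mathcal L_i(x^*)-\langle g_i^*,x-x^*\rangle+\|g_i^*\|^2/\lambda .$$
Strong convexity and the inequality $\langle g_i^*,u-x\rangle+\frac\lambda4\|u-x\|^2\ge-\|g_i^*\|^2/\lambda$ give
$$D_i(x)\ge\min_u\Big\{\tfrac\mu2\|u-x^*\|^2+\tfrac\lambda4\|u-x\|^2\Big\}\ge\tfrac\mu4\|x-x^*\|^2 .$$
Since $\mathcal L_i^\lambda\le\mathcal L_i$, we also have $\sum_{i\in\mathcal H}D_i(x^*)\le n\bar G^2/\lambda\le nR_j^2/(2A)$.

Thus (7) holds with $x^\circ=x^*$ and $\mathbf g=\mathbf g^*$. The argument of Appendix B.2 gives the error $\max\{2^{-J}R_0,\ C_0\delta_N/(\gamma^2\mu)\}$. Stage $j$ takes $2\lceil2\sqrt{A\lambda}\rceil=O_\gamma(2^j)$ rounds. The largest $J\ge0$ that fits within $K$ rounds therefore has $2^{-J}=O_\gamma(1/K)$. ∎

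### D.2 Proof of Theorem 4.2

The upper bound is Theorem 4.1 with $N=N_{op}$. We prove the two terms of the lower bound separately.

**The Byzantine term.** Put $\nu=f/(n-2f)\le1$, and use the construction of Appendix A.1 along one coordinate. Let $g_i=s/\sqrt\nu$ on a set $U$ of $f$ honest clients, and $g_i=-s\sqrt\nu$ on the other honest clients. These values have mean zero and variance $s^2$. After exchanging $U$, the variance is at most $\nu s^2\le s^2$. The distance between the two minimizers is
$$\frac{s\sqrt{f(n-2f)}}{\mu(n-f)}\ge\frac s\mu\sqrt{\frac f{3n}} .$$

**The communication term.** We use $q$ copies of the split chain of [AS15, WS16]. Take a Sylvester–Hadamard matrix whose order lies in $(|\mathcal H|/2,|\mathcal H|]$. Give each honest client a row, using every row once or twice. Choosing $q$ nonconstant columns defines signs $\chi_b(i)$ for $b\le q$.

Let $e_{b,k}$, for $b\le q$ and $k\le2K$, be orthonormal. Write $\xi_{b,k}=\langle e_{b,k},x\rangle$, and set $\xi_{b,0}=a>0$. With $H=32\mu K^2$, define
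$$\mathcal L_i(x)=\frac\mu2\|x\|^2+\frac H2\sum_{b\le q}\ \sum_{k:\,(-1)^k=\chi_b(i)}(\xi_{b,k}-\xi_{b,k-1})^2 .$$
We call each squared difference a link. Byzantine clients use $\frac\mu2\|x\|^2$.

*The minimizer.* Each link is held by a fraction $\omega_{b,k}\ge1/4$ of the honest clients. At $x^*$, all coordinates lie in $[0,a]$, because clipping them to this interval does not increase the loss. Summing the optimality conditions over $l\ge k$ gives
$$\omega_{b,k}H(\xi_{b,k-1}-\xi_{b,k})=\mu\sum_{l\ge k}\xi_{b,l}\in[0,2\mu Ka].$$
Hence $H|\xi_{b,k}-\xi_{b,k-1}|\le8\mu Ka$, and every $\xi_{b,k}$ is at least $a/2$.

*The heterogeneity.* The gradient $g_i^*$ is a common vector plus $\sum_b\chi_b(i)h_b$. Here $h_b$ is half the difference between the gradients of the even and odd links of chain $b$. The $h_b$ are orthogonal, and each has $2K$ coordinates of size at most $8\mu Ka$.

Orthogonality of the Hadamard columns gives $\Sigma_*\preceq2\sum_bh_bh_b^\top$. Choosing $a^2=s^2/(256\mu^2K^3)$ ensures $\sigma\le s$ and $G^2\le qs^2$.

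*The hidden directions.* After seeing the queries of round $k$, choose the vectors $e_{b,k}$ orthogonal to all query points so far. A client's links act on mutually orthogonal subspaces. Each link of index above $k$ is homogeneous, and acts on a subspace orthogonal to the current query. Deleting these links does not change the answer, which therefore depends only on vectors already chosen.

After round $K$, choose the remaining vectors orthogonal to all queries and to the output $\hat x$. This is possible since $d>(n+2q)K$. Then
$$\|\hat x-x^*\|^2\ge\frac{qKa^2}4=\frac{qs^2}{1024\,\mu^2K^2}.$$
This completes the proof. ∎

## E Proof of Theorem 5.1

**The aggregator.** The norm
$$N'(\mathbf y)=\min_{\mathbf y=\mathbf y'+\mathbf y''}\Big\{N(\mathbf y')+f\max_i\|y_i''\|\Big\}$$
is admissible. Given the answers $\tilde g_i$ at a common point $x$, the server runs Algorithm 3 with $N'$ on the losses $\frac12\|\cdot-\tilde g_i\|^2$. It uses the zero proxy, $c_0=0$ and $R_0=1+\max_i\|\tilde g_i\|$. The centers converge because their moves are summable, and we define $\tilde\nabla\mathcal L_{\mathcal H}(x)$ as their limit. Stopping after $J$ stages would add an error of at most $2^{-J}R_0$.

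Each $\mathcal L_i-\mathcal L_{\mathcal H}$ is $2\Delta$-smooth, so $\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x)$ is within $2\Delta\|x-x^*\|$ of $g_i^*$. Take $c=1/(80C_0)$, so that $\gamma\ge1/2$. With $\zeta=4C_0\delta_N$, Theorem 3.1 gives
$$\|\tilde\nabla\mathcal L_{\mathcal H}(x)-\nabla\mathcal L_{\mathcal H}(x)\|\le4C_0\Big(\delta_N+\frac{2f\Delta}n\|x-x^*\|\Big)\le\zeta+\frac\mu{10}\|x-x^*\| . \tag{10}$$
This is the error model that [JLST21] uses without similarity and [GDH26] uses without acceleration.

**One iteration.** Normalize so that $x^*=0$ and $F=\mathcal L_{\mathcal H}$ has minimum $0$. Drop the index $k$, and set $W^2=\frac2\mu F(x)+\|z\|^2$. Then $\|x\|,\|z\|,\|w\|\le W$. Let $e_1,e_2$ be the oracle errors at $w$ and $x^+$, and let $g=\nabla F(x^+)$.

Optimality of $x^+$ and $\Delta$-smoothness of $F-\hat{\mathcal L}$ give
$$\|g-2\Delta(w-x^+)\|^2\le2\Delta^2\|w-x^+\|^2+2\|e_1\|^2 .$$
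Expanding, and using $(1-\tau^2)/(4\Delta)=\tau^2/(2\mu)$, we get
$$(1-\tau^2)\langle g,w-x^+\rangle\ge\frac{\tau^2}{2\mu}\big(\|g\|^2-2\|e_1\|^2\big).$$
Let $\bar z=(1-\tau)z+\tau x^+$. The definition of $w$ implies
$$\tau\bar z=\tau x^++(1-\tau)(x^+-x)+(1-\tau^2)(w-x^+).$$
Take the inner product with $g$. Strong convexity bounds the first term and convexity the second, so
$$\tau\langle g,\bar z\rangle\ge F(x^+)-(1-\tau)F(x)+\frac{\tau\mu}2\|x^+\|^2+\frac{\tau^2}{2\mu}\big(\|g\|^2-2\|e_1\|^2\big).$$
Since $\|\bar z\|^2\le(1-\tau)\|z\|^2+\tau\|x^+\|^2$, it follows that
$$\frac2\mu F(x^+)+\Big\|\bar z-\frac\tau\mu g\Big\|^2\le(1-\tau)W^2+\frac{2\tau^2}{\mu^2}\|e_1\|^2 .$$
Now $z^+=\bar z-\frac\tau\mu(g+e_2)$. Taking square roots gives
$$W^+\le(1-\tau/2)W+\frac\tau\mu\big(\sqrt2\,\|e_1\|+\|e_2\|\big).$$

**Conclusion.** By (10), $\|e_1\|\le\zeta+\mu W/10$ and $\|e_2\|\le\zeta+\mu W^+/10$. Hence
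$$(1-0.1\tau)\,(W^+-10\zeta/\mu)\le(1-0.35\tau)\,(W-10\zeta/\mu).$$
The ratio $(1-0.35\tau)/(1-0.1\tau)$ is at most $1-\tau/4$, so $W_K\le e^{-\tau K/4}W_0+10\zeta/\mu$. Finally, $W_0^2\le4F(x_0)/\mu$ and $F(x_K)\le\mu W_K^2/2$ give
$$F(x_K)\le4e^{-\tau K/2}F(x_0)+100\,\zeta^2/\mu .$$
This is the claimed bound. ∎

## F Limitations

**Practical cost.** The constants are large and have not been optimized, and we report no experiments. Algorithm 2 sends a different point to each client. We prove polynomial server time only for $N_{op}$ with the zero proxy.

**Scope.** Theorem 3.1 needs an initial radius and exact gradients of the local losses. It bounds the distance to the optimum. Its error is optimal in the worst case over losses with a given gradient configuration, and a particular instance with more curvature may allow a smaller error. The round lower bound of Theorem 4.2 concerns deterministic algorithms in high dimension.
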